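\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,braket,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\ketbra}[2]{|#1\rangle\langle#2|}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\ev}[1]{\langle #1\rangle}
\newcommand{\ub}{\bar u}
\newcommand{\Yb}{\overline Y}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Quantum Coupon Collection in One Round}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A set $S\subseteq[n]$ of size $k\le n/2$ takes $\Theta(k\log k)$ copies of its uniform superposition $\ket S$ to learn. Reflections through $\ket S$ are known to remove the logarithm, by a sequential algorithm that avoids the elements it has already found. We ask how much adaptivity this speedup needs. We show that $k$ copies and a \emph{single parallel round} of $O(k)$ reflections suffice, however large $n$ is. Given $T\ge k$ copies, the optimal number of reflections is $\Theta(ke^{-T/2k})$ until the copies nearly suffice on their own, and one round is as good as any number of rounds.

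More generally, we give tight trade-offs between copies, reflections and rounds, for both small and large sets. When copies are scarce, adaptivity does matter. In a large universe, a learner with one copy and one round needs $\Theta(k^2\log k)$ reflections, and $\Theta(\log^2k)$ rounds are necessary and sufficient to bring this down to $O(k)$.
\end{abstract}

\section{Introduction}

The logarithm in the coupon collector problem is usually explained by a lack of adaptivity: the collector cannot avoid drawing coupons that it already owns. In this paper we show that a quantum collector can remove the logarithm without adapting one draw to another.

We work in the setting of Arunachalam, Belovs, Childs, Kothari, Rosmanis and de Wolf~\cite{ABC}. An unknown set $S\subseteq[n]$ of known size $k<n$ is to be identified from copies of
\[
\ket S=\frac1{\sqrt k}\sum_{i\in S}\ket i
\]
and from uses of the reflection $R_S=\Id-2\ketbra SS$. Write $m=n-k$ and $\mu=\min\{k,m\}$. They proved that the cost with copies alone is $\Theta(k\log(\mu+1))$, and that the total number of copies and reflections needed is $\Theta(\sqrt{k\mu})$. Their reflection algorithms find one element at a time, and each step depends on the elements found so far.

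We ask what survives if the reflections must be made in a few parallel rounds. The learner receives $T$ copies of $\ket S$ at the start. In round $t\in[r]$ it applies (controlled) reflections to $P_t$ distinct registers, where $P_t$ is fixed in advance. Before, between and after the rounds it may do anything that does not depend on $S$. Let $Q(T,r)$ be the least value of $\sum_tP_t$ with which every $S$ can be identified with probability at least $1-\delta$. Throughout, $\delta\in(0,1)$ is an arbitrary constant, implied constants may depend on $\delta$, and $k$ is at least a constant depending on $\delta$. We write $\log$ for the binary logarithm.

As a warm-up, consider the obvious parallel strategy for $k\le n/2$. Amplitude amplification for $r$ rounds multiplies the chance of drawing a rare coupon by about $r^2$, at cost $r$. If we run many such attempts and measure them, we still face a coupon collector problem, and we pay about $k+(k\log k)/r$. This suggests that $\log k$ rounds are needed.

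The suggestion is wrong, and the mistake is to measure. After $T$ copies, a given coupon is absent with \emph{amplitude} about
\[
\eps:=e^{-T/2k}.
\]
We keep a second small branch of the state, in which that coupon is present exactly once. A round of reflections can absorb the coupon from this branch, and we tune the amplitude of absorption to be $-\eps$. The two ways of missing the coupon then cancel. The same round does this for all $k$ coupons. Since $\Id-R_S$ has rank one, the errors of the procedure do not add up over the coupons.

Table~\ref{tab} lists our results, in which
\[
B:=2\min\{k/T,\;n/k\}.
\]
The first row holds for $T\le k\ln(1+c\mu)$, where $c>0$ is a constant. This excludes only a window of $O(k)$ values of $T$, because $Q(T,r)=0$ once $T\ge k\ln(\mu/\delta)$. Section~\ref{sec:upper} proves the upper bounds, and Sections~\ref{sec:many} and~\ref{sec:few} prove the lower bounds.

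\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
\toprule
Regime & Rounds & Reflections $Q(T,r)$ & Theorems\\
\midrule
$T\ge k$ or $k\ge n/2$ & any $r\ge1$ & $\Theta\bigl(\sqrt{k\mu}\,e^{-T/2k}+\frac kr\,e^{-T/k}\bigr)$ & \ref{thm:upmany}, \ref{thm:lowmany}\\
\midrule
$1\le T\le k\le n/2$ & $r=1$ & $\Theta\bigl(kB\log(2+\min\{B,\frac n{kB}\})\bigr)$ & \ref{thm:upfew}, \ref{thm:lowfew}\\
 & $2\le r\le\log B$ & $\Theta\bigl(rk\,(B\log B)^{1/r}\bigr)$ & \ref{thm:upfew}, \ref{thm:lowfew}\\
 & $r\ge\log B$ & $\Theta\bigl(k+\frac kr\log^2B\bigr)$ & \ref{thm:upfew}, \ref{thm:lowfew}\\
\bottomrule
\end{tabular}
\caption{Reflections needed to learn $S$ from $T$ copies in $r$ rounds}
\label{tab}
\end{table}

Three consequences stand out.
\begin{itemize}
\item If $k\le n/2$ and $T\ge k$, then adaptivity saves at most a constant factor. Each further $k$ copies reduce the number of reflections by a constant factor, from $\Theta(k)$ down to $\Theta(\sqrt k)$.
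\item If $k\ge n/2$, then $O(k)$ parallel reflections suffice with no copies at all. Without copies, reaching the sequential bound $O(\sqrt{km})$ takes $\Theta(\sqrt{k/m})$ rounds.
\item If $n\ge k^3$ and $1\le T\le k$, then one round costs $\Theta(\frac{k^2}T\log\frac{2k}T)$ reflections. Reaching $O(k)$ reflections takes $\Theta(\log^2\frac{2k}T)$ rounds.
\end{itemize}
Our algorithms have bounded error, whereas the sequential reflection algorithms of~\cite{ABC} are exact. We do not analyze gate complexity.

We now compare with earlier work. Bab Hadiashar, Nayak and Sinha~\cite{HNS} and Nayak and Sinha~\cite{NS} determined the leading constant for learning from copies alone. Closest to us is the work of Belovs and Rosmanis~\cite{BR}. Following Aaronson, Kothari, Kretschmer and Thaler~\cite{AKKT}, they obtained tight trade-offs between copies, reflections and other oracles for approximately \emph{counting} $S$, with unrestricted adaptivity. Parallel \emph{membership} queries were studied in~\cite{Zal,GR,JMW}, and many-boson probes for unstructured search in~\cite{Wan}. As far as we know, neither the number of rounds nor the decay of the number of reflections with $T$ has been studied for learning $S$.

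Our algorithms use the language of quantum optics. Coherent states were used for coupon collection, without reflections, by Zhou et al.~\cite{Zho}; see also~\cite{AL}. Lemma~\ref{lem:displace} is a multimode relative of the standard fact that a beam splitter and a strong coherent beam approximate a displacement~\cite{Par}. The first lower bound is an adversary argument~\cite{HLS} on the Johnson scheme, as in~\cite{ABC,BR}, although it needs no spectral decomposition. The second uses a progress measure in the spirit of Zhandry's recording technique~\cite{Zha}.

\section{Upper bounds on reflections}\label{sec:upper}

Fix a small constant $\nu\le1/8$. Each procedure below has failure probability, or error in trace distance, at most an absolute constant times $\nu$. Each final algorithm combines a bounded number of these procedures, so a small enough $\nu$ gives error at most $\delta$.

\subsection{A normal form}\label{sec:normal}

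Since reflections are controlled, we may enlarge a register by extra basis states that $R_S$ fixes. We use one state $\ket\bot$ and one \emph{idle} state. For a unit vector $\chi$, write $R_\chi=\Id-2\ketbra\chi\chi$. For $Z\subseteq[n]$ of known size $h\le k$, let
\[
\ket{\phi_Z}=\sqrt{1-h/k}\,\ket\bot+\frac1{\sqrt k}\sum_{i\in Z}\ket i,
\qquad\text{so that}\qquad
\ip{\phi_Z}{\phi_{Z'}}=1-\frac{|Z\setminus Z'|}k .
\]
Two families of states with the same Gram matrix are related by a known unitary, which converts both copies and reflections. We may therefore work with $\phi_Z$, where $Z=S$ or, if $k\ge n/2$, where $Z=[n]\setminus S$. (The latter gives zero-error complement sampling, as in~\cite{BBW}.) For the same reason, we may delete from $Z$ any elements that we have already found.

Measuring $\phi_Z$ gives each element of $Z$ with probability $1/k$. Taking $h=\mu$, a union bound shows that $k\ln(\mu/\delta)$ copies suffice without reflections.

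We also use the following sampling fact.
\begin{itemize}
\item[($\ast$)] Suppose that independent trials each return, with probability $p$, a uniform element of $S$. Let $J$ be the expected number of successful trials. If $j\le\min\{J/4,k/2\}$, then we see $j$ distinct elements except with probability $8/J$.
\end{itemize}
Indeed, until $j$ elements have been seen, each trial gives a new one with probability at least $p/2$, and Chebyshev's inequality applies. In particular, $t$ copies with $1\le t\le k$ give $\lceil\nu t\rceil$ distinct elements except with probability $O(\nu)$; this is trivial if $\nu t\le1$. A known subset $I\subseteq S$ gives a known state with $\ip IS^2=|I|/k$.

\subsection{Reflections as displacements}

We regard symmetric states of several registers as states of identical bosons, with one mode for each non-idle basis state. Mode $i$ has number states $\ket0,\ket1,\dots$ and annihilation operator $a_i$. For a real vector $v$, the displacement operator is $D(v)=\exp\sum_iv_i(a_i^\dagger-a_i)$. It satisfies $D(v)D(w)=D(v+w)$ and $D(v)^\dagger a_iD(v)=a_i+v_i$. On a single mode,
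\begin{equation}\label{eq:D}
\bra jD(\gamma)\ket0=e^{-\gamma^2/2}\frac{\gamma^j}{\sqrt{j!}}=(-1)^j\bra0D(\gamma)\ket j .
\end{equation}
For a real unit vector $\chi$, let $\widehat R_\chi$ act as $R_\chi^{\otimes j}$ on $j$-particle states. With $a_\chi=\sum_i\chi_ia_i$, we have
\[
\widehat R_\chi=(-1)^{a_\chi^\dagger a_\chi}\qquad\text{and}\qquad \widehat R_\chi D(v)=D(R_\chi v)\widehat R_\chi .
\]
On states with at most $P$ particles, one round of $P$ reflections implements $\widehat R_\chi$, if we fill the unused registers with the idle state.

\begin{lemma}[Displacement]\label{lem:displace}
Let $\Phi$ be a product state of the modes, each of which may have its own ancilla. Suppose that each mode has mean particle number at most $\nu^2$, that these means sum to at most $E$, and that the numbers $v_i=\ev{a_i}$ are real. Let $\chi,w$ be real unit vectors, and suppose that we know $E$, $w$, $\ip\chi v$ and $\omega=\ip\chi w\ne0$. Then for every real $s$, one round of
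\[
O\Bigl(E+\frac{s^2+\ip\chi v^2}{\omega^2}\Bigr)
\]
reflections through $\chi$ maps $\Phi$ to $D(s\chi)\Phi$, with error $O(\nu)$.
\end{lemma}

\begin{proof}
The state $\Phi_0=D(-v)\Phi$ is a product state in which every $a_i$ has mean zero. In this state, $\ev{a_\chi^\dagger a_\chi}=\sum_i\chi_i^2\ev{a_i^\dagger a_i}\le\nu^2$. Hence
\begin{equation}\label{eq:parity}
\|\widehat R_\chi\Phi_0-\Phi_0\|\le2\nu,
\end{equation}
whatever the number of modes. Put $b=-(s/2+\ip\chi v)/\omega$, so that $R_\chi(v+bw)=v+bw+s\chi$. Then
\[
D(-bw)\widehat R_\chi D(bw)\Phi=D(s\chi)D(v)\widehat R_\chi\Phi_0,
\]
which is within $2\nu$ of $D(s\chi)\Phi$ by Eq.~\eqref{eq:parity}. Since $\|v\|^2\le E$, the state $D(bw)\Phi$ has mean particle number at most $2E+2b^2$. By Markov's inequality, truncating it to $\lfloor(2E+2b^2)/\nu^2\rfloor$ particles adds error $O(\nu)$.
\end{proof}

Our first application needs no copies. With $w=\ket{[n]}$ and $z=k/n$, it uses $O(n)$ reflections.

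\begin{proposition}[One round from a known state]\label{prop:known}
Suppose that we know a real unit vector $w$ and the value $\ip Sw=\sqrt z>0$. Then one round of $O(\frac kz\log(2+\frac{nz}k))$ reflections identifies $S$.
\end{proposition}

\begin{proof}
Let $\kappa$ be a large even integer and let $\ket\pi=\sqrt{1-\eta^2}\ket0-\eta\ket\kappa$. By Eq.~\eqref{eq:D} and Stirling's formula, the real number $\bra\pi D(\sqrt\kappa)\ket\pi$ is at most
\[
e^{-\kappa/2}+\eta^2-2\eta\sqrt{1-\eta^2}\,(e\sqrt\kappa)^{-1/2}.
\]
It is therefore negative at $\eta=e^{-\kappa/4}$. It is positive at $\eta=0$, so it vanishes for some $\eta\le e^{-\kappa/4}$. Fix this $\eta$. We can choose $\kappa=O(\log(2+nz/k))$ so that also $\kappa e^{-\kappa/2}\le\min\{\nu^2,k/(nz)\}$.

Prepare $\pi$ in each mode $i\in[n]$, and apply Lemma~\ref{lem:displace} with $\chi=\ket S$, $v=0$, $E=k/z$ and $s=\sqrt{\kappa k}$. In the ideal output, mode $i$ is in state $\pi$ if $i\notin S$, and in an orthogonal state if $i\in S$. Measuring each mode reveals $S$.
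\end{proof}

\subsection{Cancelling the missing coupons}

In a large universe we cannot afford to put particles in every mode. Copies let us put them only where they are needed. The \emph{$\alpha$-coherent state on $Z$} has $D(\alpha)\ket0$ in each mode $i\in Z$ and the vacuum in all other modes.

\begin{lemma}\label{lem:coherent}
If $p\le\nu^2$, then $t$ copies of $\sqrt{1-p}\ket\bot+\sqrt p\ket Z$ can be converted, with error $O(\nu)$, into the $\sqrt{tp/h}$-coherent state on $Z$.
\end{lemma}

\begin{proof}
The number of particles in mode $\bot$ is determined by the other modes, so we can reset it to zero. The result has $j$ particles in state $\ket Z$ with amplitude $\sqrt{b_j}$, where $(b_j)$ is the binomial distribution with parameters $t,p$. The coherent state has the same form, with the Poisson distribution $(b_j')$ of mean $tp$. The total variation distance between these distributions is at most $p$~\cite{BH}. So the squared distance between the states is at most $\sum_j|b_j-b'_j|\le2p$.
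\end{proof}

\begin{lemma}[Cancellation]\label{lem:cancel}
Suppose that we hold the $\alpha$-coherent state on $Z$, and can reflect through the unit vector $\chi=\omega\ket\bot+\sigma\sum_{i\in Z}\ket i$, where $\alpha,\omega,\sigma>0$ are known. Put $\eps_0=e^{-\alpha^2/2}$. Let $\kappa$ be a positive odd integer, and let $\eta,\gamma>0$ satisfy
\[
\kappa\eta^2\le\nu^2,\qquad \eta^2\le1-\eps_0^2,\qquad \eta\gamma^\kappa=\eps_0\sqrt{\kappa!}.
\]
Then one round of $O(h\kappa\eta^2+\gamma^2/(\sigma\omega)^2)$ reflections through $\chi$ identifies $Z$.
\end{lemma}

\begin{proof}
Give each mode $i\in[n]$ a flag qubit, and apply to it an isometry with
\[
\ket0\mapsto\ket0\ket{\mathrm{no}},\qquad
D(\alpha)\ket0\mapsto\bigl(\eps_0\ket0+\eta\ket\kappa\bigr)\ket{\mathrm{no}}+\sqrt{1-\eps_0^2-\eta^2}\,\ket0\ket{\mathrm{yes}} .
\]
Such an isometry exists because both pairs have inner product $\eps_0$. Each mode in $Z$ now has mean particle number $\kappa\eta^2$. Its value $v_i$ is $0$ if $\kappa>1$, and $\eps_0\eta\le\eps_0/\eta=\gamma$ if $\kappa=1$. Since $\sigma^2h\le1$, we have $|\ip\chi v|\le\gamma/\sigma$.

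Apply Lemma~\ref{lem:displace} with $s=\gamma/\sigma$. In the ideal output, each mode of $[n]\setminus Z$ is still in state $\ket0\ket{\mathrm{no}}$. By Eq.~\eqref{eq:D}, the amplitude of a mode of $Z$ on this state is
\[
e^{-\gamma^2/2}\Bigl(\eps_0-\frac{\eta\gamma^\kappa}{\sqrt{\kappa!}}\Bigr)=0 .
\]
Thus measuring all modes and flags of the ideal output reveals $Z$ with certainty.
\end{proof}

Taking $T=k$ in the next proposition gives the first result stated in the abstract.

\begin{proposition}[One round from copies]\label{prop:one}
If $1\le T\le k$, then $Q(T,1)=O(\frac{k^2}T\log\frac{2k}T)$.
\end{proposition}

\begin{proof}
Measure $\lceil T/2\rceil$ copies to find a set $I\subseteq S$ of size $\lceil\nu\lceil T/2\rceil\rceil$. Put $z=|I|/k=\Theta(T/k)$ and $Z=S\setminus I$. Then $z\le1/2$ and $\phi_Z=\sqrt z\ket\bot+\sqrt{1-z}\ket Z$. Let $J=z\lfloor T/2\rfloor$.

If $J<1/\nu$, then $T=O(\sqrt k)$, so $\log k=O(\log(2k/T))$. One controlled reflection measures the projector $\ketbra SS$, and so turns $\ket I$ into $\ket S$ with probability $z$. We make $O(\frac kz\log k)$ such attempts in parallel and collect the coupons classically.

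Otherwise, apply to each remaining copy a measurement whose successful outcome has Kraus operator $\ketbra\bot\bot+\nu\sqrt z(\Id-\ketbra\bot\bot)$. It succeeds with probability at least $z$, and then leaves $\sqrt{1-p}\ket\bot+\sqrt p\ket Z$ with $\nu^2/4\le p\le\nu^2$. By Chebyshev's inequality, we get $\lfloor J/2\rfloor$ successes except with probability $O(\nu)$. Lemma~\ref{lem:coherent} turns these into an $\alpha$-coherent state with $\alpha^2=\Omega(z^2)$.

Now use Lemma~\ref{lem:cancel} with $\chi=\phi_Z$, $\gamma=\sqrt\kappa$ and $\eta^2=\eps_0^2\,\kappa!/\kappa^\kappa\le2^{1-\kappa}$. Its hypotheses hold for some odd $\kappa=O(\log(2/z))$, and the cost is $O(\kappa k/z)$.
\end{proof}

\subsection{Many copies or large sets}

\begin{theorem}[Upper bound for many copies or large sets]\label{thm:upmany}
If $T\ge k$ or $k\ge n/2$, then $Q(T,r)=O(\sqrt{k\mu}\,\eps+k\eps^2/r)$.
\end{theorem}

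\begin{proof}
We first describe a final step that takes $d$ rounds. Suppose that $1\le h\le\mu$ and $d\sqrt{h/k}\le1/2$. Let $\theta=\arcsin\sqrt{h/k}$, so that $d\theta\le\pi/4$. As in amplitude amplification~\cite{BHMT},
\begin{equation}\label{eq:chi}
(R_{\phi_Z}R_\bot)^{d-1}R_{\phi_Z}=R_\chi,\qquad \chi=\cos(d\theta)\ket\bot+\sin(d\theta)\ket Z .
\end{equation}
This $\chi$ has $\omega\ge1/\sqrt2$ and $\sigma\ge d/(2\sqrt k)$. Given the $\alpha$-coherent state on $Z$ with $\alpha\ge1$, apply Lemma~\ref{lem:cancel} with
\[
\kappa=1,\qquad \eta^2=\min\Bigl\{\nu^2,\frac{\eps_0}d\sqrt{k/\mu}\Bigr\},\qquad\gamma=\eps_0/\eta .
\]
This identifies $Z$ in $d$ rounds, and the number of uses of $R_S$ is
\begin{equation}\label{eq:finish}
O\Bigl(d\mu\eta^2+\frac{k\eps_0^2}{d\eta^2}\Bigr)=O\Bigl(\sqrt{k\mu}\,\eps_0+\frac{k\eps_0^2}d\Bigr).
\end{equation}
The bound does not depend on $h$, so the sizes of the rounds can be fixed in advance.

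Let $T_1=\lceil3k\ln(1/\nu)\rceil$, and suppose first that $T\ge T_1+k$. Start from the normal form with $|Z|=\mu$, measure $T_1$ copies, and delete the elements found. In expectation at most $\nu^3\mu$ elements remain, so $h\le\nu^2\mu$ except with probability $\nu$. If $h=0$ we are done. Otherwise Lemma~\ref{lem:coherent} turns the other copies into a coherent state with $\alpha^2=(T-T_1)/k\ge1$, and so $\eps_0=\Theta(\eps)$. Eq.~\eqref{eq:finish} with $d=\min\{r,\lfloor\sqrt{k/\mu}\rfloor\}$ gives the claim.

Now suppose that $T<T_1+k$, so that $\eps=\Theta(1)$. If $k<n/2$, then $T\ge k$, and Proposition~\ref{prop:one} gives $O(k)$. If $k\ge n/2$, then Proposition~\ref{prop:known} gives $O(k)$, which is enough when $r=1$ or $m>k/4$.

In the remaining case, take $Z=[n]\setminus S$ and $d=\min\{\lfloor r/2\rfloor,\lfloor\frac12\sqrt{k/m}\rfloor\}\ge1$. Apply Lemma~\ref{lem:displace} to the vacuum, with $w=\ket\bot$, with $\chi$ from Eq.~\eqref{eq:chi}, and with $s=1/\sigma$. After resetting mode $\bot$, we have the $1$-coherent state on $Z$. This took $d$ rounds and $O(k/d)$ reflections. The final step takes $d$ more rounds, and the total cost is $O(\sqrt{km}+k/r)$.
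\end{proof}

\subsection{Few copies}

When copies are scarce, we spend all but the last round making more of them. Known elements of $S$ help to find further ones, as in the sequential procedure of~\cite[Proposition~11]{BR}. We do this in batches.

\begin{lemma}\label{lem:breed}
Let $1\le T\le k\le n/2$ and $\lambda\ge2$, and let $s,d$ be positive integers with $\lambda^{s-1}<B$. Then $sd$ rounds and $O(k\lambda(1+s/d))$ reflections turn $T$ copies of $\ket S$ into $\lceil k\lambda^s/B\rceil$ copies.
\end{lemma}

\begin{proof}
There are $s$ stages of $d$ rounds each. Stage $t$ starts with a known state whose squared overlap with $\ket S$ is $z_t=\nu\lambda^{t-1}/B\le\nu$. A larger known overlap can be lowered by adding an idle component. For $t=1$ we use either $\ket{[n]}$ or $\lceil\nu T\rceil$ elements found by measuring the copies.

Let $d'=\min\{d,\lfloor1/(2\sqrt{z_t})\rfloor\}$. Run $d'-1$ steps of amplitude amplification and then measure $\ketbra SS$. This yields a copy with probability $\sin^2((2d'-1)\arcsin\sqrt{z_t})=\Omega(d'^2z_t)$. Make enough attempts in parallel that the expected number of copies is at least $J_t=k\lambda^t/(\nu B)$. This costs
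\[
O\bigl(J_t/(d'z_t)\bigr)=O\bigl(k\lambda/d+k\lambda\sqrt{z_t}\bigr)
\]
reflections. The second terms form a geometric series, which gives the claimed total.

Note that $k\lambda^t/B\ge2^{t-1}$. If $t<s$, we measure the new copies and obtain $\lceil kz_{t+1}\rceil$ distinct elements by ($\ast$). If $t=s$, we have enough copies by Chebyshev's inequality. The total failure probability is $O(\sum_t1/J_t)=O(\nu)$.
\end{proof}

\begin{theorem}[Upper bound for few copies]\label{thm:upfew}
If $1\le T\le k\le n/2$, then the upper bounds in the last three rows of Table~\ref{tab} hold.
\end{theorem}

\begin{proof}
Let $r=1$. As above, we can find a known state with $z=\nu/B$. Proposition~\ref{prop:known} then costs $O(kB\log(2+\frac n{kB}))$. This is enough unless $B<n/(kB)$. In that case $B=2k/T$, and Proposition~\ref{prop:one} costs $O(kB\log B)$.

Let $r>s:=\lceil\log B\rceil$. Lemma~\ref{lem:breed} with $\lambda=2$ and $d=\lfloor(r-1)/s\rfloor$ makes $k$ copies at cost $O(k+\frac kr\log^2B)$. Proposition~\ref{prop:one} finishes in one more round, at cost $O(k)$.

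Finally, let $2\le r\le\lceil\log B\rceil$. Take $\lambda=\max\{2,(B\log2B)^{1/r}\}$, $d=1$ and $s=\min\{r-1,\lceil\log_\lambda B\rceil\}$. Lemma~\ref{lem:breed} makes at least $k\min\{1,\lambda^{r-1}/B\}$ copies, at cost $O(rk\lambda)$. Proposition~\ref{prop:one} then costs $O(k+kB\lambda^{1-r}\log2B)=O(k\lambda)$. When $r=\lceil\log B\rceil$, the total is $O(k\log B)$, as the last row requires.
\end{proof}

\section{Lower bound for many copies or large sets}\label{sec:many}

In both lower bounds we defer all measurements to the end, and run the algorithm on a uniform superposition of inputs held in an extra register.

\begin{theorem}[Lower bound for many copies or large sets]\label{thm:lowmany}
There is a constant $c>0$ such that $Q(T,r)=\Omega(\sqrt{k\mu}\,\eps+k\eps^2/r)$ whenever $0\le T\le k\ln(1+c\mu)$.
\end{theorem}

Let $A_j$ be the $0/1$ matrix, indexed by $k$-sets, that indicates $|S\setminus S'|=j$. Put $k'=k-1$ if $k\le m$, and $k'=k+1$ otherwise. Let $W$ be the inclusion matrix with rows indexed by $k'$-sets and columns by $k$-sets. Then
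\[
K:=W^\dagger W=A_1+\mu\Id .
\]
We let the input register hold sets of either size. Let $O_t$ be the $t$th round of queries, controlled on this register. The next lemma applies to any Hermitian unitary oracle that is defined for both sizes.

\begin{lemma}\label{lem:comm}
For a small enough constant $c>0$, every algorithm that identifies $S$ from $T\le k\ln(1+c\mu)$ copies satisfies $\sum_t\|[W,O_t]\|=\Omega(\sqrt{km}\,\eps)$.
\end{lemma}

\begin{proof}
Put $\rho=(1-1/k)^T$ and assume $c\le1/5$. Since $\mu\le k$,
\begin{equation}\label{eq:rho}
1/\rho\le e^{T/(k-1)}\le\eps^{-2}(1+c\mu)^{1/(k-1)}\le(1+2c)\eps^{-2}\le1+5c\mu .
\end{equation}
Let $s=1-\delta$, $\Lambda=km\rho$ and $\lambda^2=s\Lambda/16$. With $H=W+W^\dagger$, define
\[
G=(\Id+H^2/\lambda^2)^{-1}=\tfrac12\sum_\pm(\Id\pm iH/\lambda)^{-1}.
\]
On $k$-sets, $G$ equals $(\Id+K/\lambda^2)^{-1}$. Let $g_0$ and $g_1$ be its expectations in the initial and final states. Both resolvents are contractions, so $\|[G,O_t]\|\le\|[H,O_t]\|/\lambda=\|[W,O_t]\|/\lambda$. The other operations commute with $G$. Hence
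\begin{equation}\label{eq:progress}
g_1\le g_0+\frac1\lambda\sum_t\|[W,O_t]\| .
\end{equation}

In the initial state, $\ev{A_j}=\binom kj\binom mj(1-j/k)^T$. In particular $\ev K=\Lambda+\mu$. From $A_1^2=km\Id+(n-2)A_1+4A_2$ and $(1-2/k)^T\le\rho^2$, the variance of $K$ is at most
\[
km\bigl(1+(n-2)\rho-(n-1)\rho^2\bigr)=km(1-\rho)\bigl(1+(n-1)\rho\bigr).
\]
Let $M=\max\{k,m\}$. By Eq.~\eqref{eq:rho}, the ratio of this variance to $\Lambda^2$ is at most
\[
\frac{(1/\rho-1)(1/\rho+n)}{\mu M}\le\frac{5c(1+5c\mu+2M)}M\le20c .
\]
Chebyshev's inequality gives $\Pr[K\le\Lambda/2]\le80c$. So $g_0\le80c+2\lambda^2/\Lambda\le s/4$ for small $c$.

Let $\Psi$ be the final state, and let $\Psi'$ be its projection on the correct output. The parts of $\Psi'$ that belong to different inputs have orthogonal workspace states, so $\bra{\Psi'}K\ket{\Psi'}=\mu\|\Psi'\|^2$. By Cauchy--Schwarz,
\[
\|\Psi'\|^4=|\ip\Psi{\Psi'}|^2\le g_1\bra{\Psi'}G^{-1}\ket{\Psi'}=g_1(1+\mu/\lambda^2)\|\Psi'\|^2 .
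\]
Here $\mu/\lambda^2=16/(sM\rho)\le16(1/M+5c)/s\le1$, for small $c$ and large $k$. Thus $g_1\ge s/2$. Eq.~\eqref{eq:progress} now bounds the sum from below by $s\lambda/4$, which is $\Omega(\sqrt{km}\,\eps)$ by Eq.~\eqref{eq:rho}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowmany}]
Let $Q$ be the number of reflections. First let $k\le m$, and let $O$ be a single reflection. For $S=S'\cup\{i\}$, the $(S',S)$ block of $[W,O]$ is $-2$ times
\[
\ketbra SS-\ketbra{S'}{S'}=\frac1{\sqrt k}\ketbra iS+\frac{\sqrt{1-1/k}}{\sqrt k}\ketbra{S'}i-\frac1k\ketbra{S'}{S'} .
\]
We bound the three resulting block matrices on a unit vector $(\psi_S)_S$. Each column has $k$ nonzero blocks, and each row has $m+1$.
\begin{itemize}
\item In the first matrix, the blocks of a row have orthogonal images. The output has squared norm $\sum_S\|\ip S{\psi_S}\|^2\le1$.
\item For the second, Cauchy--Schwarz in each row bounds the squared norm by $\frac{m+1}k\sum_S\sum_{i\in S}\|\ip i{\psi_S}\|^2\le\frac{m+1}k$.
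\item The third has norm at most $\|W\|/k=\sqrt{(m+1)/k}$.
\end{itemize}
So each reflection contributes at most $6\sqrt{(m+1)/k}$ to the sum in Lemma~\ref{lem:comm}. This gives $Q=\Omega(k\eps)$, which dominates both terms of the claim.

Now let $k>m$. Here $O(1)$ membership queries implement $R_S$ exactly, since they prepare $\ket S$ from $\ket{[n]}$ by exact amplitude amplification~\cite[Section~4.1]{ABC}. We obtain an algorithm with $O(r)$ rounds and $O(Q)$ membership queries, which we take in phase form.

Consider a round $O_t$ of $P$ such queries. On a basis state of the query registers, it applies the phase $(-1)^{|S\cap I|}$ for some $I$ with $|I|\le P$. The corresponding block of $[W,O_t]$ has entries $\pm2$ at the positions $(S\cup\{i\},S)$ with $i\in I\setminus S$, and zeros elsewhere. There are at most $P$ nonzero entries in each row, and at most $\min\{P,m\}$ in each column. Hence $\|[W,O_t]\|\le2\min\{P,\sqrt{Pm}\}$. Summing over the rounds and using Cauchy--Schwarz, we get
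\[
\min\bigl\{Q,\sqrt{rQm}\bigr\}=\Omega(\sqrt{km}\,\eps),
\]
which gives both terms of the claim.
\end{proof}

\section{Lower bound for few copies}\label{sec:few}

\begin{theorem}[Lower bound for few copies]\label{thm:lowfew}
If $1\le T\le k\le n/2$, then the lower bounds in the last three rows of Table~\ref{tab} hold.
\end{theorem}

We show that a round of $P$ reflections multiplies the amount that the algorithm knows by at most $(1+O(\sqrt{P/k}))^2$. We then show that a last round which starts from little knowledge faces an ordinary coupon collector problem.

\subsection{The progress measure}

Let $q=\lfloor n/k\rfloor\ge n/(2k)$, and identify a subset of $[n]$ with $[k]\times[q]$. We call $\{a\}\times[q]$ the $a$th \emph{block}. We restrict attention to the sets $S=\{(a,f(a)):a\in[k]\}$, where $f\colon[k]\to[q]$. The input register consists of $k$ parts, which hold the values $f(a)$. Let $u_a$ project the $a$th part on the uniform superposition, and let $\ub_a=\Id-u_a$. For a unit vector $\Psi$, define
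\[
L=\sum_a\ub_a,\qquad \zeta=\zeta(\Psi)=\ev L+1+k/q .
\]
Each amplitude of $\ket S^{\otimes T}$ depends on at most $T$ values of $f$. So the initial state has $\ev L\le T$, and $\zeta\le8k/B$. Operations between rounds do not change $\zeta$.

Consider a round that acts on the query registers $l\in[P]$. Let $X_{l,a}$ project register $l$ on the $a$th block, and put $X_a=\sum_lX_{l,a}$. Define
\[
V_{l,a}=\sum_{y\in[q]}\ketbra yy_a\otimes\bra{a,y}_l,\qquad V_l=\frac1{\sqrt k}\sum_aV_{l,a},\qquad N=\sum_lV_l^\dagger V_l .
\]
Thus $N$ counts the query registers that are in state $\ket S$, and the round is $U=(-1)^N$.

\begin{lemma}\label{lem:N}
Every unit vector satisfies $\ev N\le4(1+P/k)\zeta$ and $|\ev{[N,L]}|\le\sqrt{8P\zeta\ev N/k}$.
\end{lemma}

\begin{proof}
For any vectors $\xi_a$, Cauchy--Schwarz in each joint eigenspace of the $u_a$ gives $\|\sum_a\ub_a\xi_a\|^2\le\sum_a\bra{\xi_a}\ub_aL\ket{\xi_a}$. We have $\ub_aL\preceq\Id+\sum_{b\ne a}\ub_b$, and the right side commutes with $V_{l,a}$. Also $V_{l,a}^\dagger V_{l,a}\preceq X_{l,a}$. Hence
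\begin{equation}\label{eq:key}
\Bigl\|\sum_a\ub_aV_{l,a}\Psi\Bigr\|^2\le\sum_a\ev{X_{l,a}(\Id+L)}\le\ev L+1 .
\end{equation}

The operator $F_{l,a}=V_{l,a}^\dagger u_aV_{l,a}$ projects on the maximally entangled state of the $a$th input part and the $a$th block of register $l$. So $u_aF_{l,a}u_a\preceq X_{l,a}/q$, and $\|F_{l,a}F_{l',a}\|\le1/q$ for $l\ne l'$. Put $F_a=\sum_lF_{l,a}$. It has the same norm as the block matrix $(F_{l,a}F_{l',a})_{l,l'}$. On a joint eigenspace of the $X_{l,a}$ on which $X_a=j$, only $j$ of the $F_{l,a}$ are nonzero, so this norm is at most $1+j/q$. It follows that
\[
F_a\preceq2\ub_aF_a\ub_a+2u_aF_au_a\preceq2\ub_a+2X_a/q .
\]
Now split $V_{l,a}=u_aV_{l,a}+\ub_aV_{l,a}$. Use Cauchy--Schwarz on the first part and Eq.~\eqref{eq:key} on the second:
\[
\ev N=\sum_l\|V_l\Psi\|^2\le2\sum_a\ev{F_a}+\frac{2P}k(\ev L+1)\le4(1+P/k)\zeta .
\]

For the second claim, direct expansion gives
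\[
V_lL=(L+\Id)V_l-E_l,\qquad\text{where}\quad E_l=\frac1{\sqrt k}\sum_a\bigl(V_{l,a}u_a+\ub_aV_{l,a}\bigr).
\]
Therefore $[N,L]=\sum_l(E_l^\dagger V_l-V_l^\dagger E_l)$. We have $\|V_{l,a}u_a\Psi\|\le q^{-1/2}\|X_{l,a}\Psi\|$. Together with Eq.~\eqref{eq:key}, this gives
\[
\|E_l\Psi\|\le q^{-1/2}+\sqrt{(\ev L+1)/k}\le\sqrt{2\zeta/k}.
\]
Cauchy--Schwarz over $l$ finishes the proof.
\end{proof}

\subsection{The effect of one round}

Say that $a$ is \emph{present} if some query register holds $(a,f(a))$. Let $\Yb_a$ project on this event, and let $Y_a=\Id-\Yb_a$. These projectors commute with each other, and $Y_b$ commutes with $u_a$ for $a\ne b$. For $A\subseteq[k]$ of size $g\le k/2$, put $Y_A=\prod_{a\in A}Y_a$. Let $\ket{S_A}$ be the uniform superposition over the elements of $S$ outside the blocks in $A$. Let $N_A$ count the query registers in state $\ket{S_A}$. It commutes with $Y_A$.

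\begin{lemma}\label{lem:round}
Let $\Psi$ be a unit vector and put $\tau_a=\|\ub_a\Psi\|+2\sqrt{\ev{X_a}/q}$, so that $\sum_a\tau_a^2\le2\zeta+8P/q$.
\begin{enumerate}
\item[(i)] We have $\|\Yb_a\Psi\|\le\tau_a$ and $\|\ub_aY_aU\Psi\|\le\tau_a$.
\item[(ii)] Let $\xi$ be a state in the range of $Y_A$. The set of $a\in A$ that are present in $U\xi$ is distributed as follows. Measure $N_A$ on $\xi$, and make that many independent draws. Each draw returns each $a\in A$ with probability $4(1-g/k)/k$, and otherwise returns nothing.
\item[(iii)] The average of $\ev{N_A}$ over all $A$ of size $g$ is at most $5(1+P/k)\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) In $u_a\Psi$, the value $f(a)$ is uniform and independent of the query registers. So $\|\Yb_au_a\Psi\|\le\sqrt{\ev{X_a}/q}=:e_a$. This gives the first bound, and also $\|\Psi-Y_au_a\Psi\|\le\|\ub_a\Psi\|+e_a$. A computation on each register shows that $Y_aUY_a=\widetilde UY_a$, where
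\[
\widetilde U=\bigl(\Id-2(1-1/k)\ketbra{S_{\{a\}}}{S_{\{a\}}}\bigr)^{\otimes P}
\]
is a contraction that does not involve $f(a)$. Hence $Y_aU\Psi$ is within $\tau_a$ of $\widetilde Uu_a\Psi$, and $\ub_a$ annihilates the latter vector.

(ii) Fix $f$. In $\xi$, each register lies in the direct sum of the line spanned by $\ket{S_A}$ and the space orthogonal to $\ket{S_A}$ and to all $\ket{a,f(a)}$ with $a\in A$. The reflection fixes the second space. It maps $\ket{S_A}$ to
\[
-(1-2g/k)\ket{S_A}-2\sqrt{\frac{1-g/k}k}\sum_{a\in A}\ket{a,f(a)} .
\]
Decompose $\xi$ according to which registers are in state $\ket{S_A}$. The images of the components lie in orthogonal subspaces that all $Y_a$ with $a\in A$ preserve. So they do not interfere, and the claim follows.

(iii) By symmetry, the average of $\ketbra{S_A}{S_A}$ has eigenvalue $1-g/k$ on $\ket S$, and its other nonzero eigenvalues equal $g/(k(k-1))\le1/k$. So the average of $\ev{N_A}$ is at most $\ev N+P/k$. Now apply Lemma~\ref{lem:N}.
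\end{proof}

\begin{lemma}[Growth]\label{lem:growth}
There is an absolute constant $C\ge1$ such that $\zeta(U\Psi)\le(1+C\sqrt{P/k})^2\zeta(\Psi)$.
\end{lemma}

\begin{proof}
If $P\le k$, follow the path $e^{itN}\Psi$ for $0\le t\le\pi$. Lemma~\ref{lem:N} gives $|d\zeta/dt|\le8\sqrt{P/k}\,\zeta$ along it. So $\zeta$ grows by a factor of at most $e^{8\pi\sqrt{P/k}}=1+O(\sqrt{P/k})$.

If $P\ge k$, use parts (i) and (ii) of Lemma~\ref{lem:round} with $A=\{a\}$:
\[
\|\ub_aU\Psi\|\le\|\ub_aY_aU\Psi\|+\|\Yb_a\Psi\|+\|\Yb_aUY_a\Psi\|\le2\tau_a+2\sqrt{\ev{N_{\{a\}}}/k} .
\]
Squaring, summing over $a$ and using part (iii) gives $\zeta(U\Psi)=O(P\zeta/k)$.
\end{proof}

\begin{lemma}[Last round]\label{lem:last}
Suppose that a measurement of the algorithm's registers in $U\Psi$ returns $f$ with probability at least $1-\delta$. Let $\zeta=\zeta(\Psi)$ and $\beta=\zeta/k+P/n$. Then
\[
(1+P/k)\,\zeta=\Omega\bigl(k\log(2+1/\beta)\bigr).
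\]
\end{lemma}

\begin{proof}
Let $\Pi$ project on success. A uniform and independent value $f(a)$ is guessed with probability $1/q$. So every vector $\xi$ of norm at most $1$ satisfies
\begin{equation}\label{eq:guess}
\|\Pi\xi\|\le\|\ub_a\xi\|+q^{-1/2}.
\end{equation}
Take $\xi=U\Psi$, square, and sum over $a$. This gives $\zeta(U\Psi)\ge(1-\delta)k/2$, so $(1+P/k)\zeta=\Omega(k)$ by Lemma~\ref{lem:growth}. We may therefore assume that $\beta$ is below a small constant.

Let $A$ be a uniformly random subset of $[k]$ of size $g=\lfloor\beta^{-1/4}\rfloor\le k^{1/4}$. Decompose $U\Psi$ according to the first element of $A$ that is not present:
\[
\Id=\prod_{a\in A}\Yb_a+\sum_{a\in A}Y_a\prod_{b\in A,\,b<a}\Yb_b .
\]
By Eq.~\eqref{eq:guess} and Lemma~\ref{lem:round}(i), the $a$th term of the sum contributes at most $\tau_a+q^{-1/2}$ to $\|\Pi U\Psi\|$. Also $\|\Psi-Y_A\Psi\|\le\sum_{a\in A}\tau_a$. Hence
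\begin{equation}\label{eq:success}
\sqrt{1-\delta}\le\sum_{a\in A}(2\tau_a+q^{-1/2})+\Bigl\|\Bigl(\prod_{a\in A}\Yb_a\Bigr)UY_A\Psi\Bigr\| .
\end{equation}
We have $\frac1k\sum_a\tau_a^2=O(\beta)$ and $1/q\le\beta$. So the sum has expectation $O(g\sqrt\beta)=O(\beta^{1/4})$.

Lemma~\ref{lem:round}(ii) describes the last term. Put $j_0=\frac k{16}\ln g$. In at most $j_0$ draws, each $a\in A$ is missed with probability at least $(1-4/k)^{j_0}\ge g^{-1/2}$. These events are pairwise negatively correlated. By Chebyshev's inequality, the probability that none of them occurs is at most $g^{-1/2}$. By Markov's inequality, the square of the last term is therefore at most $g^{-1/2}+\ev{N_A}/j_0$.

Averaging Eq.~\eqref{eq:success} over $A$ and using Lemma~\ref{lem:round}(iii), we obtain
\[
\sqrt{1-\delta}\le O(\beta^{1/16})+\sqrt{\frac{80(1+P/k)\zeta}{k\ln g}} .
\]
For small $\beta$, this is the claim.
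\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lowfew}]
Let $Q=\sum_tP_t$. Since $T\le k\le k\ln(1+ck)$, Theorem~\ref{thm:lowmany} gives $Q=\Omega(k)$. This settles the case of bounded $B$, so we assume that $B$ is large. Put
\[
x=1+C\sqrt{Q/(rk)}\qquad\text{and}\qquad y=x^{2r}/B .
\]
By concavity, $\prod_{t\le r}(1+C\sqrt{P_t/k})\le x^r$. Likewise, the product over $t<r$ is at most $\sqrt e\,x^{r-1}$, because $(r/(r-1))^{r-1}\le e$ for $r\ge2$. Recall that initially $\zeta\le8k/B$. Apply Lemma~\ref{lem:growth} to the first $r-1$ rounds and Lemma~\ref{lem:last} to the last one. This gives
\begin{equation}\label{eq:y}
y=\Omega\bigl(\log(2+1/\beta)\bigr),\qquad\text{where}\quad\beta=O\Bigl(\frac y{x^2}+\frac{rkx^2}n\Bigr).
\end{equation}
In particular $y=\Omega(1)$, and so $x^{2r}\ge\sqrt B$. It follows that $C\sqrt{Q/(rk)}\ge\ln x\ge(\ln B)/(4r)$. Thus $Q=\Omega(\frac kr\log^2B)$, which proves the last row of the table.

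Now let $r\le\log B$. Then $x\ge2^{1/4}$, so
\[
Q=\Theta(rkx^2)=\Theta\bigl(rk(yB)^{1/r}\bigr),
\]
and it remains to bound $y$ from below.

If $r=1$, put $B'=\min\{B,n/(kB)\}$. Eq.~\eqref{eq:y} gives $\beta=O(1/B+ykB/n)=O(y/B')$. So $y=\Omega(\log(2+B'/y))$. Considering $y\ge\sqrt{B'}$ and $y<\sqrt{B'}$ separately, we get $y=\Omega(\log(2+B'))$, as required.

If $r\ge2$, we need $y^{1/r}=\Omega((\log B)^{1/r})$. This is immediate if $y\ge\log B$. It follows from $y=\Omega(1)$ if $r\ge\sqrt{\log B}$. In the remaining case, we have $x^2=\Omega(B^{1/r})$ and $x^2\le\sqrt{B\log B}$. Since $k/n\le2/B$, Eq.~\eqref{eq:y} gives $\beta=O(B^{-1/r}\log B)$, which is at most $B^{-1/(2r)}$ for large $B$. Hence $y=\Omega((\log B)/r)$. This suffices, because $r^{1/r}=O(1)$.
\end{proof}

\begin{thebibliography}{ABC+20}

\bibitem[ABC+20]{ABC} S.~Arunachalam, A.~Belovs, A.~M.~Childs, R.~Kothari, A.~Rosmanis, and R.~de~Wolf. Quantum coupon collector. In \emph{TQC}, 2020. arXiv:2002.07688.

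\bibitem[AKKT20]{AKKT} S.~Aaronson, R.~Kothari, W.~Kretschmer, and J.~Thaler. Quantum lower bounds for approximate counting via Laurent polynomials. In \emph{CCC}, 2020.

\bibitem[AL14]{AL} J.~M.~Arrazola and N.~L\"utkenhaus. Quantum communication with coherent states and linear optics. \emph{Physical Review A}, 90:042335, 2014.

\bibitem[BBW25]{BBW} M.~Benedetti, H.~Buhrman, and J.~Weggemans. Provable and verifiable quantum advantage in sample complexity. arXiv:2502.08721, 2025.

\bibitem[BH84]{BH} A.~D.~Barbour and P.~Hall. On the rate of Poisson convergence. \emph{Mathematical Proceedings of the Cambridge Philosophical Society}, 95:473--480, 1984.

\bibitem[BHMT02]{BHMT} G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp. Quantum amplitude amplification and estimation. \emph{Contemporary Mathematics}, 305:53--74, 2002.

\bibitem[BNS23]{HNS} S.~Bab~Hadiashar, A.~Nayak, and P.~Sinha. Optimal lower bounds for quantum learning via information theory. arXiv:2301.02227, 2023.

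\bibitem[BR20]{BR} A.~Belovs and A.~Rosmanis. Tight quantum lower bound for approximate counting with quantum states. arXiv:2002.06879, 2020.

\bibitem[GR04]{GR} L.~K.~Grover and J.~Radhakrishnan. Quantum search for multiple items using parallel queries. arXiv:quant-ph/0407217, 2004.

\bibitem[HL\v{S}07]{HLS} P.~H{\o}yer, T.~Lee, and R.~\v{S}palek. Negative weights make adversaries stronger. In \emph{STOC}, 2007.

\bibitem[JMW13]{JMW} S.~Jeffery, F.~Magniez, and R.~de~Wolf. Optimal parallel quantum query algorithms. arXiv:1309.6116, 2013.

\bibitem[NS24]{NS} A.~Nayak and P.~Sinha. Proper vs improper quantum PAC learning. arXiv:2403.03295, 2024.

\bibitem[Par96]{Par} M.~G.~A.~Paris. Displacement operator by beam splitter. \emph{Physics Letters A}, 217:78--80, 1996.

\bibitem[WAS+26]{Wan} Y.-X.~Wang, E.~Abbasgholinejad, S.~Sarkar, S.~Austin, A.~M.~Childs, A.~V.~Gorshkov, and M.~Hafezi. Bosonic unstructured search: quantum enhancement without entanglement. arXiv:2610.17163, 2026.

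\bibitem[Zal99]{Zal} C.~Zalka. Grover's quantum searching algorithm is optimal. \emph{Physical Review A}, 60:2746--2751, 1999.

\bibitem[ZCL+21]{Zho} M.-G.~Zhou, X.-Y.~Cao, Y.-S.~Lu, Y.~Wang, Y.~Bao, Z.-Y.~Jia, Y.~Fu, H.-L.~Yin, and Z.-B.~Chen. Experimental quantum advantage with quantum coupon collector. arXiv:2112.07884, 2021.

\bibitem[Zha19]{Zha} M.~Zhandry. How to record quantum queries, and applications to quantum indifferentiability. In \emph{CRYPTO}, 2019.

\end{thebibliography}

\end{document}
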